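# From No Cooperation to the Exact Social Optimum within a Constant Factor of Patience: Concealed Two-Sided Ratings for Service Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract**—In service exchange without money, users act as clients and as servers, and effort is monitored with errors. We consider an even number $N\ge4$ of users with fixed identities and discount factor $\omega$. High effort costs $s$ and gives the client a net benefit $B>s$. Low effort is free and gives a net benefit between $-B$ and $0$. The outcome, seen only by the client, misrepresents the effort with probability $\varepsilon\in(0,\frac12)$. We show that one index,
$$\Gamma=\frac{\omega^2}{1-\omega}\,(1-2\varepsilon)^2\,\frac{B(B-s)}{s^2},$$
governs the design problem up to universal constants. If $\Gamma<1/128$, no Nash equilibrium of any mechanism without transfers contains any high effort. If $\Gamma\ge1100$, a two-sided rating protocol has an equilibrium with truthful reports that attains the social optimum exactly, in every period. Our main protocol has no parameters: a server, whose score is concealed from him, becomes a client once his good reports outnumber his bad ones. It is sustainable at every error level when users are patient enough, and for $B\le4s$ it needs only $\Gamma\ge60$. We also prove three limits on designs of this kind.

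**Index Terms**—service exchange, two-sided rating protocol, imperfect monitoring, social optimum, parameter-free mechanism, game theory

## I. INTRODUCTION

Many crowdsourcing platforms let their users exchange answers, reviews, storage or computation. The same person asks for help on one day and provides it on another. Effort is costly and hard to verify, and the services are often too small to price. Each user would therefore like to receive good service and provide poor service, which leaves nothing to exchange.

Rating protocols, which go back to Kandori [2], address this dilemma by tying future service to past reports. When reports contain errors, compliant users are sometimes punished, and standard protocols lose welfare [3], [4]. Lu, Xin, Zhang, Liu and Li [1] let users choose their roles and introduced *two-sided* protocols, which update the ratings of clients as well as servers. They optimize a family with two visible labels. Its welfare stays below the social optimum, and its update probabilities are computed from benefits, costs, error rate and patience. They leave open both richer sets of labels and the adjustment of the design in practice.

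Behind these problems lies a more basic question. Over all possible protocols, when can the dilemma be overcome, how completely, and how much must the designer know? Three gaps keep the existing theory from answering it.

(*i*) Efficiency results are approximate or restrict the noise. Xiao and van der Schaar [5] approach the optimum as $\omega\to1$, in a model where every user has both roles in every period. Exact efficiency with public signals is studied in [6], [7], but in our game it is impossible when the noise is large (Theorem 4).

(*ii*) Withholding signals is known to relax incentive constraints [8], [9], and Sugaya and Wolitzky [11] study its effect on the rate of convergence to efficiency. These constructions, like the previous ones, are tuned to the parameters.

(*iii*) The known necessary conditions do not identify the patience required. Take $B\le2s$. The classical condition $\omega B\ge s$ asks for a horizon $1/(1-\omega)$ of order $s/(B-s)$. The general bound of Sugaya and Wolitzky [10] asks for a horizon of order $(1-2\varepsilon)^{-2}$. We will see that the true order is the *product* of the two.

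This paper answers the question up to universal constants, for the binary-effort model of Section II. Its contributions are as follows.

(i) We prove that no mechanism without transfers sustains any effort when $\Gamma<1/128$. The mechanism may be nonstationary, know every parameter, and use unlimited secret memory (Theorem 1).

(ii) We give a two-sided protocol with no parameters that attains the social optimum exactly whenever $\omega^{3/(1-2\varepsilon)^2}\ge2s/(B+s)$. Clients have no incentive to misreport. If benefits, costs and discount factors differ across users, each user's incentive condition involves only his own (Theorem 2).

(iii) We show that the optimum is attained whenever $\Gamma\ge1100$, either by this protocol or by a review protocol tuned to $\omega$ alone (Theorem 3). So if any cooperation is possible, multiplying $\omega^2/(1-\omega)$ by a universal constant makes full cooperation possible.

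(iv) We show that concealment is necessary when $(1-2\varepsilon)B<s$, that some calibration is necessary when errors can be arbitrarily asymmetric, and that no protocol ignorant of payoffs and patience achieves a constant threshold for $\Gamma$ over all parameters (Theorem 4).

Several ideas are borrowed. Concealment comes from [8], and review phases from Radner [13]. Making a reporter's payoff independent of his report is due to Kandori and Matsushima [12]. A rotation rule that needs no knowledge of the agents appears, for a selection problem, in [14]. Our impossibility proofs use likelihood ratios and orthogonality in the spirit of [10], [15]. Lemma 1 builds on the likelihood-ratio order [16] and on the quasi-stationary behavior of absorbed random walks [17]. The new steps are to control such a walk under every strategic choice of efforts, and to use a deviation that combines shirking with a randomly timed exit.

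Section II presents the game and the protocol. Section III derives the incentive conditions and states the design problem, which Section IV solves up to constants. Section V gives numerical values and discusses implementation, and Section VI concludes.

## II. SYSTEM MODELS

### A. Service Exchange Dilemma Game

There are $N\ge4$ users, $N$ is even, and time runs over $t=0,1,\dots$. Each period has two stages.

In the first stage, each user asks to be a client, offers to be a server, or stays out. The platform then forms disjoint client–server matches. An unmatched user receives $0$.

In the second stage, each matched server privately chooses high effort $H$, at cost $s$, or low effort $L$, at no cost. The outcome $y$ is good ($y=1$) or bad ($y=0$). Given the effort, it is drawn independently of everything else, and it is good with probability
$$p_H=1-\varepsilon\quad\text{under }H,\qquad p_L=\varepsilon\quad\text{under }L,\qquad 0<\varepsilon<\tfrac12 .$$
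Only the client sees $y$. He receives $by-c$ and sends the platform a report, which may be false. Users maximize expected payoffs discounted by $\omega\in(0,1)$.

Write $B=p_Hb-c$ and $\mu=1-2\varepsilon$. We assume
$$B>s>0,\qquad \varepsilon b\le c\le b/2. \tag{1}$$
The second condition says that the net benefit $\varepsilon b-c$ of a low-effort service lies in $[-B,0]$.

The expected payoffs within a match are those of [1]. Unlike [1], we take a finite population, let the platform choose the matching, allow strategic reports, and charge $c$ only for requests that are matched. Lemmas 1 and 2 and Theorem 4(ii) also treat asymmetric errors, where $p_H+p_L$ need not equal $1$.

**TABLE I. Notation**

| Symbol | Meaning |
|---|---|
| $B$, $s$ | net benefit and cost of a high-effort service |
| $\mu=1-2\varepsilon$ | precision of monitoring |
| $\omega$ | discount factor |
| $\Gamma$ | the index $\omega^2\mu^2B(B-s)/[(1-\omega)s^2]$ |
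| $\theta$ | rating label |
| $T$ | length of a spell as a server |

### B. Two-Sided Rating Protocols

Our impossibility results concern the following general class.

**Definition 1.** A *protocol* consists of a rule for the platform and a recommended strategy for each user. The rule exchanges private or public messages with the users and forms the matches. It may be randomized and may depend on time and on everything the platform has observed. There are no transfers.

This class contains rating protocols with finite or continuous labels, visible or concealed, as well as token systems. Our main construction is a simple member of it.

**Definition 2 (Majority Rule).** The platform divides the users once and for all into $N/2$ couples, whose members are called *twins*.

- *Labels.* Each user has a label $\theta\in\{0,1,2,\dots\}$. In each couple, one twin has label $0$ and is the client. The other has a positive label, initially $1$, and is the server.
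- *Matching.* The server of each couple is assigned to the client of a different couple, by a fixed or independently drawn permutation without fixed points. A user who does not ask for his assigned role is not matched.
- *Update.* A good report lowers the server's label by one, and a bad report raises it by one. When his label reaches $0$, his twin's label becomes $1$. A server who does not offer service is given a bad report. Otherwise, a missing report changes nothing.
- *Disclosure.* A user is told only his role.
- *Recommended strategy.* Take the assigned role, choose $H$, and report truthfully.

***Remark.*** A *spell* is a maximal run of periods in one role. A server's spell ends when its good reports first outnumber its bad ones. Under compliance, spells have mean length $1/\mu$, and every user is a client half of the time in the long run. An erroneous report passes turns from one twin to the other and never cancels a service.

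## III. PROBLEM FORMULATION

### A. Conditional Rating Distribution

Labels are unbounded, and a server who knew that his label was very large would stop working. However, he knows only his own efforts and that his spell has not ended. We show that his expected label is controlled by the number of times he has shirked, however long the spell has lasted.

Measure time from the start of a spell, so that $\theta_0=1$, and let $T$ be the first time with $\theta_T=0$. For $0<p_L<\frac12<p_H<1$, put $\mu_H=2p_H-1$ and $\mu_L=1-2p_L$.

**Lemma 1.** *There is a finite constant $A=A(p_H,p_L)$ such that, under truthful reports, every fixed sequence of $t$ efforts containing $k$ low efforts satisfies*
$$\mathbb E[\theta_t\mid T>t]\le\mu_Lk+A. \tag{2}$$
*For symmetric errors one can take $A=5/(2\mu)$.*

*Proof.* For a measure $f$ on $\{1,2,\dots\}$ and $a\in\{H,L\}$, define
$$(f\Pi_a)(d)=p_af(d+1)+(1-p_a)f(d-1),\qquad d\ge1,$$
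with $f(0)=0$. Let $\delta_1$ be the unit mass at $1$. Under efforts $a_0,\dots,a_{t-1}$, the measure $\mathbb P(\theta_t=\cdot\,,T>t)$ equals $\delta_1\Pi_{a_0}\cdots\Pi_{a_{t-1}}$.

**Step (i): An order preserved by the updates.** For nonzero finite measures, write $f\preceq g$ if the support of $g$ is an initial segment of the odd or of the even positive integers, this support contains that of $f$, and $r=f/g$ is nonincreasing on it. The segment may be infinite.

If $f\preceq g$, the normalized mean of $f$ is at most that of $g$, because $d$ and $r(d)$ have nonpositive covariance under normalized $g$.

Also, $f\preceq g$ implies $f\Pi_a\preceq g\Pi_a$. Indeed, the new ratio at $d$ is a weighted average of $r(d-1)$ and $r(d+1)$, taken over those of the two points that lie in the support of $g$. If $d$ and $d+2$ lie in the new support, then $d+1$ lies in the old one. The new ratio is then at least $r(d+1)$ at $d$, and at most $r(d+1)$ at $d+2$.

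**Step (ii): Shirking last is the worst case.** For $d\ge2$, the value $(f\Pi_a\Pi_{a'})(d)$ is symmetric in $a$ and $a'$. At $d=1$ it equals $p_{a'}[p_af(3)+(1-p_a)f(1)]$. Hence
$$f\Pi_L\Pi_H=f\Pi_H\Pi_L+(p_H-p_L)f(1)\,\delta_1 .$$
So $f\Pi_L\Pi_H\preceq f\Pi_H\Pi_L$ for each measure $f$ that arises during a spell. By Step (i), replacing an adjacent pair $LH$ by $HL$ does not decrease the final conditional mean. It therefore suffices to treat $n=t-k$ high efforts followed by $k$ low efforts.

**Step (iii): The high efforts.** The ballot theorem [18, Ch. III] counts the paths that stay positive and gives
$$(\delta_1\Pi_H^n)(d)=\frac d{n+1}\binom{n+1}{\frac{n+1+d}2}\,p_H^{\frac{n+1-d}2}(1-p_H)^{\frac{n-1+d}2}$$
for $d\equiv n+1\pmod 2$. The binomial coefficient is nonincreasing in $d\ge1$. Thus $\delta_1\Pi_H^n\preceq\nu$, where $\nu$ is the probability measure on this parity class with
$$\nu(d)\propto d\rho^d,\qquad \rho=\sqrt{(1-p_H)/p_H}.$$
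By Step (i), it suffices to start from a label $D\sim\nu$ and apply $k$ low efforts.

**Step (iv): The low efforts.** Restart the clock at $\theta_0=D$, and put $\lambda=p_L/(1-p_L)<1$. Each path from $d$ to its first visit to $0$ has $\lambda^d$ times the probability that it has for the walk with the two step probabilities exchanged. That walk reaches $0$ almost surely, in mean time $d/\mu_L$. Under permanent low effort we therefore have
$$\mathbb P(T<\infty)=\mathbb E\lambda^D,\qquad \mu_L\,\mathbb E[T;T<\infty]=\mathbb E[D\lambda^D].$$
Stopping the martingale $\theta_j-\mu_Lj$ at $\min(k,T)$ gives
$$\mathbb E[\theta_k-\mu_Lk;\,T>k]=\mathbb ED+\mu_L\,\mathbb E[T;T\le k].$$
Consequently,
$$\mathbb E[\theta_k\mid T>k]\le\mu_Lk+\frac{\mathbb ED+\mathbb E[D\lambda^D]}{1-\mathbb E\lambda^D}. \tag{3}$$
Take $A$ to be at least the value of this fraction for both parity classes. The Appendix shows that $5/(2\mu)$ suffices for symmetric errors. ∎

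### B. Sustainable Conditions

**Definition 3 (Sustainable Protocols).** A protocol is *sustainable* if its recommended strategies form a Nash equilibrium.

Deviations may change roles, efforts and reports in any number of periods. In a sustainable protocol, compliance is optimal after almost every private history that arises under compliance. We do not require a user who has already shirked to resume working.

Under the majority rule, shirking changes a user's beliefs about his label, so checking one-period deviations is not enough. The next lemma handles all deviations. Let $z=\mathbb E\omega^T$ under permanent high effort. First-step analysis and Jensen's inequality give
$$z=\omega\,[p_H+(1-p_H)z^2],\qquad \omega^{1/\mu_H}\le z<1. \tag{4}$$

**Lemma 2.** *Let $0<p_L<\frac12<p_H<1$ and $B>s$, and put*
$$\beta=\frac{\mu_L}{\mu_H},\qquad G=\frac{(p_H-p_L)(B+s)}{p_H-(1-p_H)z}.$$
*If $G\,\omega^{A/\mu_H}\ge(1+\beta)s$ and all other users comply with the majority rule, then compliance is a best response.*

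*Proof.* A user's reports change labels only in other couples. Whichever members of those couples are in each role, they work and report truthfully. His reports therefore do not affect his payoff. Declining a turn as a client only forfeits $B$.

Let $V_C$ and $V_S$ be his payoffs from compliance at the start of a client spell and a server spell. Then
$$V_C=\frac{B(1-z)}{1-\omega}+zV_S,\qquad V_S=-\frac{s(1-z)}{1-\omega}+zV_C .$$
It follows that $V_C=(B-zs)/[(1-\omega)(1+z)]>0$. Define
$$V(d)=\frac{(B+s)z^d}{(1-\omega)(1+z)}-\frac s{1-\omega},$$
so that $V(0)=V_C$ and $V(1)=V_S$. Equation (4) implies $z(1-\omega)/\omega=(1-z)[p_H-(1-p_H)z]$. Using this identity and (4), we obtain for $d\ge1$
$$\begin{aligned}-s+\omega[p_HV(d-1)+(1-p_H)V(d+1)]-V(d)&=0,\\ \omega[p_LV(d-1)+(1-p_L)V(d+1)]-V(d)&=s-Gz^d.\end{aligned}\tag{5}$$

Every server spell starts afresh at label $1$. If no deviation confined to one spell is profitable, then by induction none confined to finitely many spells is profitable, and by discounting none is profitable at all.

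During a spell, the user learns nothing about his label except that the spell continues. A pure plan is thus a fixed sequence of actions. Not offering service is dominated by choosing $L$: under the natural coupling, $L$ gives a weakly smaller label at all times, and an earlier end of the spell is better because $V_C>0$. We may therefore restrict attention to sequences of $H$ and $L$.

Let $t_0<t_1<\cdots$ be the times of the low efforts. Since $V$ is bounded, telescoping (5) shows that the gain from the plan is
$$\sum_k\omega^{t_k}\,\mathbb P(T>t_k)\,\Big(s-G\,\mathbb E[z^{\theta_{t_k}}\mid T>t_k]\Big). \tag{6}$$
Exactly $k$ low efforts precede time $t_k$. Jensen's inequality, Lemma 1 and (4) give
$$G\,\mathbb E[z^{\theta_{t_k}}\mid T>t_k]\ge G\,\omega^{\beta k+A/\mu_H}\ge(1+\beta)s\,\omega^{\beta k}.$$
Put $u_k=\omega^{t_k-k}\,\mathbb P(T>t_k)$, with $u_k=0$ if $t_k$ does not exist. This sequence is nonnegative and nonincreasing, and (6) is at most
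$$s\sum_{k\ge0}u_k\big[\omega^k-(1+\beta)\omega^{(1+\beta)k}\big].$$
The sum of the first $n$ brackets equals
$$\frac{1-\omega^n}{1-\omega}-(1+\beta)\frac{1-\omega^{(1+\beta)n}}{1-\omega^{1+\beta}},$$
which is nonpositive because $1-\omega^{1+\beta}\le(1+\beta)(1-\omega)$. Summation by parts shows that the gain is nonpositive. ∎

For necessary conditions we use a deviation that is available in every protocol. User $i$ *shirks covertly* in period $t$ if, whenever his recommended strategy selects $H$ in that period, he chooses $L$ and afterwards behaves as though he had chosen $H$.

Record his intended effort in the history in place of his actual effort. The deviation then changes only the law of his outcome. Relative to compliance, the law of play has density
$$\ell_{i,t}=\begin{cases}p_L/p_H,&\text{if he intended }H\text{ and }y=1,\\ (1-p_L)/(1-p_H),&\text{if he intended }H\text{ and }y=0,\\ 1,&\text{otherwise.}\end{cases}\tag{7}$$
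Under compliance, $\ell_{i,t}$ has mean $1$ given the past. For covert shirking in several periods, the densities multiply.

### C. Optimization Problem with Constraints

**Definition 4.** The *design problem* is to maximize the sum of the users' expected discounted payoffs over all sustainable protocols. A protocol is *socially optimal* if, under compliance, almost surely every period has $N/2$ matches and every server chooses $H$.

A socially optimal protocol yields an average of $(B-s)/2$ per user and period. By (1), this is the maximum even when incentives are ignored.

## IV. OPTIMAL DESIGN OF TWO-SIDED RATING PROTOCOLS

### A. Existence of a Protocol That Sustains Effort

**Theorem 1.** *Assume (1) and symmetric errors. If $\Gamma<1/128$, then in every sustainable protocol, almost surely no server ever chooses $H$.*

*Proof.* Let $m_t$ be the expected number of high-effort services in period $t$, and suppose that some $m_t$ is positive.

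Define $X_{i,t}=B$ if user $i$ is served with high effort in period $t$, $X_{i,t}=\varepsilon b-c$ if he is served with low effort, and $X_{i,t}=0$ otherwise. By (1), $|X_{i,t}|\le B$. Let $q_t=\sum_i\mathbb E\max(-X_{i,t},0)$. The total expected payoff in period $t$ is
$$w_t=\sum_i\mathbb EX_{i,t}-sm_t=(B-s)m_t-q_t .$$
Every user can stay out from period $u$ onward, so $W_u=\sum_{j\ge0}\omega^jw_{u+j}\ge0$.

**Step (i): A second discount factor.** For $\alpha\in[0,\omega)$, put
$$M_u=\sum_{j\ge0}\alpha^jm_{u+j},\qquad M=\sup_uM_u\in(0,\infty),\qquad \kappa=\frac{(\omega-\alpha)(B-s)}{1-\omega}.$$
We have $\omega^n-\alpha^n=(\omega-\alpha)\sum_{l+j=n-1}\omega^l\alpha^j$ and $w_t\le(B-s)m_t$. Therefore
$$0\le W_u\le\sum_{j\ge0}\alpha^jw_{u+j}+\kappa M. \tag{8}$$

**Step (ii): Shirk and leave.** Let user $i$ shirk covertly from period $u$ onward. After each such period, he continues with probability $\alpha/\omega$, independently, and otherwise stays out forever. His payoff from period $u$ onward is
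$$\sum_{j\ge0}\alpha^j\,\mathbb E[\Lambda_{i,j}X_{i,u+j}],\qquad \Lambda_{i,j}=\prod_{l<j}\ell_{i,u+l},$$
where expectations refer to compliance. By sustainability, these $N$ unilateral deviation payoffs sum to at most $W_u$. Together with (8), this gives
$$sM_u\le\kappa M+\sum_{j\ge1}\alpha^j\sum_i\mathbb E[(1-\Lambda_{i,j})X_{i,u+j}]. \tag{9}$$

Take $\alpha=0$ and the supremum over $u$. We get $s\le\omega(B-s)/(1-\omega)$, that is, $\omega\ge s/B$. Since $\omega^2/(1-\omega)$ is increasing, this implies
$$\Gamma\ge\mu^2. \tag{10}$$
It also allows us to fix, for the rest of the proof,
$$\alpha=\omega-\frac{s(1-\omega)}{2(B-s)}>0.$$
For this choice, $\kappa=s/2$ and
$$1-\alpha\ge\frac{(1-\omega)B}{2(B-s)}. \tag{11}$$

**Step (iii): Bounding the last term of (9).** By (8), for every $u$,
$$\sum_{j\ge0}\alpha^jq_{u+j}\le(B-s)M+sM/2\le BM.$$
Since $\sum_i\mathbb EX_{i,t}^2\le B(Bm_t+q_t)$, applying this at $u+1$ yields
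$$\sum_{j\ge1}\alpha^j\sum_i\mathbb EX_{i,u+j}^2\le2\alpha B^2M. \tag{12}$$

Let $\varphi(x)=x-1-\ln x$ and
$$K=\mu\ln\frac{1+\mu}{1-\mu}\le\frac{2\mu^2}{1-\mu^2}.$$
By (7), $\mathbb E\Lambda_{i,j}=1$ and $\sum_i\mathbb E[-\ln\ell_{i,t}]=Km_t$. Hence
$$\sum_{j\ge1}\alpha^j\sum_i\mathbb E\varphi(\Lambda_{i,j})=K\sum_{j\ge1}\alpha^j\sum_{l<j}m_{u+l}\le\frac{K\alpha M}{1-\alpha}. \tag{13}$$

The elementary bound $\varphi(x)\ge(x-1)^2/(2\max(1,x))$ implies $|1-x|\le\sqrt{2\varphi(x)}+2\varphi(x)$. Insert this in (9), apply the Cauchy–Schwarz inequality with (12) and (13), and take the supremum over $u$. With $\eta^2=K\alpha^2/(1-\alpha)$, the result is
$$\frac s2\le2B\eta+\frac{2BK\alpha}{1-\alpha}.$$
Moreover, $K\alpha/(1-\alpha)=\eta^2+K\alpha\le\eta^2+\sqrt K\,\eta$. Thus
$$s/B\le4\eta\,(1+\eta+\sqrt K). \tag{14}$$

**Step (iv): The contradiction.** By (10), $\mu^2<1/128$. So $K/\mu^2\le256/127$ and $\sqrt K<0.13$. By (11),
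$$\eta^2\le\frac{2K}{\mu^2}\,\Gamma\,\frac{s^2}{B^2}<\frac4{127}\,\frac{s^2}{B^2},$$
so $\eta<0.18\,s/B$. The right side of (14) is then less than $4(0.18)(1.31)\,s/B<s/B$, a contradiction. ∎

### B. An Optimal Rating Update Rule without Parameters

**Theorem 2.** *Assume (1) and symmetric errors. The majority rule is socially optimal, and it is sustainable if*
$$\omega^{3/\mu^2}\ge\frac{2s}{B+s}. \tag{15}$$
*If users have individual parameters $B_i>s_i$ and $\omega_i$, with a common $\varepsilon$, it is sustainable whenever each user's parameters satisfy (15).*

*Proof.* Under compliance, every user is matched and every server chooses $H$ in every period.

For sustainability, apply Lemma 2 with $\beta=1$ and $A=5/(2\mu)$. By (4), $1-z\le\ln(1/\omega)/\mu$. Hence
$$G=\frac{B+s}{1+\varepsilon(1-z)/\mu}\ge\frac{B+s}{1+\ln(1/\omega)/(2\mu^2)}\ge(B+s)\,\omega^{1/(2\mu^2)}.$$
Therefore $G\omega^{A/\mu}\ge(B+s)\omega^{3/\mu^2}\ge2s$. Lemma 2 involves only the payoff parameters of the user under consideration, which proves the last statement. ∎

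### C. Optimal Rating Update Rules for All Horizons

Put $h=\omega/(1-\omega)$. When $B/s$ is large, cooperation can be possible over a horizon too short for the reports to distinguish the two efforts reliably. For this case we use a second protocol.

The *block rule* has the same couples, matching, disclosure and recommendation as the majority rule. Roles are held fixed over blocks of $n=1+\lfloor h/4\rfloor$ periods. Let $Y$ be the server's number of good reports minus his number of bad reports in a block, with absences treated as before. At the end of the block, the twins exchange roles with probability
$$F(Y)=\min\Big\{1,\max\Big\{0,\ \frac12+\frac Y{2R}\Big\}\Big\},\qquad R=1+2\sqrt{n-1}.$$
This rule depends only on $\omega$ and is socially optimal.

**Theorem 3.** *Assume (1) and symmetric errors. If $\Gamma\ge1100$, a sustainable and socially optimal protocol exists. More precisely:*

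*(i) If $B\le4s$ or $\mu^2h\ge4$, the majority rule is sustainable whenever $\Gamma\ge60$.*

*(ii) If $\mu^2h\le4$, the block rule is sustainable whenever $\Gamma\ge1100$.*

*Proof.* (i) Since $\ln(1/\omega)\le1/h$, condition (15) follows from
$$\mu^2h\,\ln\frac{B+s}{2s}\ge3 .$$
The logarithm is at least $(B-s)/(B+s)$, and $\mu^2h\ge\Gamma s^2/[B(B-s)]$. So the left side is at least $\Gamma s^2/[B(B+s)]$, which is at least $\Gamma/20$ when $B\le4s$. When $B>4s$ and $\mu^2h\ge4$, the left side is at least $4\ln2.5>3$.

(ii) As in Lemma 2, a user's reports do not affect his payoff, and it suffices to consider a fixed sequence of actions within one block.

Let $f=\mathbb EF(Y)$ under compliance. Let $\Delta$ be the compliance payoff of a client minus that of a server, at the start of a block. Then $\Delta=(B+s)\sum_{j<n}\omega^j+\omega^n(1-2f)\Delta$, and so
$$\Delta\ge Bn\,\omega^{n-1}/2 .$$
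Since $\Delta>0$ and $F$ is nondecreasing, not offering service is dominated by $L$.

Take any sequence of efforts and change one $L$ to $H$. This costs at most $s$. Let $Y'$ be the score from the other $n-1$ periods. Since $(n-1)\mu^2\le1$,
$$\mathbb EY'^2\le(n-1)+(n-1)^2\mu^2\le2(n-1).$$
By Markov's inequality, $|Y'|\le R-1$ with probability at least $\frac12$. This also holds for $n=1$, when $Y'=0$. Using $R\le\sqrt{5n}$, we see that the probability of exchanging roles rises by
$$\mu\,\mathbb E[F(Y'+1)-F(Y'-1)]\ge\frac{\mu}{2R}\ge\frac\mu{2\sqrt{5n}} .$$
Next, $\omega^{2(n-1)}\ge e^{-1/2}$ and
$$n\ge\max(1,h/4)\ge\frac{1+h}5=\frac1{5(1-\omega)}.$$
The discounted benefit of the change is therefore at least
$$\frac{\omega^n\Delta\,\mu}{2\sqrt{5n}}\ge\frac{\mu B\sqrt n\,\omega^{2n-1}}{4\sqrt5}\ge\frac{\mu B\omega}{20\sqrt{e(1-\omega)}}\ge\frac{s\sqrt\Gamma}{20\sqrt e}>s,$$
because $400e<1100$. Every such change is profitable, so high effort throughout the block is optimal. ∎

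### D. Limits of Parameter-Free Design

The majority rule conceals outcomes from the server, relies on $p_L<\frac12<p_H$, and is supplemented by a tuned rule for short horizons. The next theorem shows that each of these features answers a real obstacle. Part (i) is the familiar information-rent argument (compare [7]).

**Theorem 4.**

*(i) Assume (1) and symmetric errors. If servers observe the outcomes of their own services, a sustainable and socially optimal protocol exists only if $\mu B\ge s$.*

*(ii) Allow any $0<p_L<p_H<1$. Given $p_0\in(0,1)$, one socially optimal protocol is sustainable whenever $p_L<p_0<p_H$, $B>s$, and $\omega$ is close enough to $1$, depending on these parameters. In contrast, even for a known $p_H$, no single socially optimal protocol has this property for all $p_L<p_H$ and all $B>s$.*

*(iii) For every $C\ge1$ there is a symmetric error rate $\varepsilon$ at which no single socially optimal protocol is sustainable for all $(b,c,s,\omega)$ satisfying (1) and $\Gamma\ge C$.*

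*Proof.* In a socially optimal protocol, let $x_{i,t}$ indicate that user $i$ is a client in period $t$. His expected payoff given his role is $(B+s)x_{i,t}-s$.

(i) Let $v\ge0$ be the essential infimum, over users, periods and private histories, of the continuation payoff under compliance. A client's continuation payoff is at least $B+\omega v$.

For a server about to choose his effort, let $V_1$ and $V_0$ be his expected next-period continuation payoffs after a good and a bad outcome. He observes the outcome, so $V_0\ge v$. Covert shirking is unprofitable only if $\omega\mu(V_1-V_0)\ge s$. His continuation payoff is therefore
$$-s+\omega V_0+\omega(1-\varepsilon)(V_1-V_0)\ge\varepsilon s/\mu+\omega v .$$
It follows that $(1-\omega)v\ge\min(B,\varepsilon s/\mu)$. Averaging over users in period $0$ gives $(1-\omega)v\le(B-s)/2<B$. Hence $(B-s)/2\ge\varepsilon s/\mu$, which is $\mu B\ge s$.

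(ii) For the positive part, run the majority rule, but record a report $y$ as good with probability $(1+y-p_0)/2$. The probabilities of a recorded good report under $H$ and $L$ then lie on opposite sides of $\frac12$. Apply Lemma 2 to them. As $\omega\to1$, we have $z\to1$, and
$$G\omega^{A/\mu_H}\to(1+\beta)(B+s)/2>(1+\beta)s .$$

For the negative part, suppose that such a protocol exists. Its law under compliance depends only on $p_H$. We take $c=p_Lb$ throughout.

First let $B=2$ and $s=1$, and choose some $p_L$ and $\omega_0$ at which the protocol is sustainable. Let $V_t\in[0,2/(1-\omega_0)]$ be user $i$'s continuation payoff given his private history. The variables
$$d_t=3x_{i,t}-1+\omega_0V_{t+1}-V_t$$
are bounded martingale differences, and $\sum_{t<n}d_t\le\sum_{t<n}(3x_{i,t}-1)+V_n$.

On the event $E_n=\{\sum_{t<n}x_{i,t}\le n/4\}$, their sum is at most $-n/4+2/(1-\omega_0)$. Azuma's inequality [19] states that $\mathbb P(\sum_{t<n}d_t\le-a)\le e^{-a^2/(2nJ^2)}$ for $a>0$ when $|d_t|\le J$. Hence $\mathbb P(E_n)\le e^{-\gamma n}$ for all large $n$, with a constant $\gamma>0$ common to all users.

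Now choose $p_L$ so close to $p_H$ that $(1-p_L)/(1-p_H)\le e^{\gamma/2}$, and let $B=3$ and $s=2$. By (7), a user who always shirks covertly faces $E_n$ with probability at most $e^{-\gamma n/2}$. The other users still work, because on every finite horizon the law of play has a density with respect to compliance.

His expected fraction of client periods therefore has lower limit at least $\frac14$. So his payoff, multiplied by $1-\omega$, has lower limit at least $\frac34$ as $\omega\to1$. Under compliance, some user's normalized payoff is at most $(B-s)/2=\frac12$. This is a contradiction.

(iii) Fix an integer $m>576C$ and let $\mu=2^{-m}$. For $k=1,\dots,m$, take $s=1$, $c=\varepsilon b$ and
$$\omega_k=1-4^{-k},\qquad B_k=2\sqrt C\,2^{m-k}\ge2 .$$
Each of these settings has $\Gamma\ge\frac9{16}4^{k-m}B_k^2/2\ge C$. Suppose that one socially optimal protocol is sustainable in all of them.

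Put $\xi_{i,u}=1-\ell_{i,u}$. For fixed $i$, these variables are orthogonal, and
$$\mathbb E\xi_{i,u}^2\le\chi^2:=\frac{4\mu^2}{1-\mu^2}\le\frac{16\mu^2}3.$$
Covert shirking in period $u$ alone is unprofitable, so
$$\frac{\mathbb P(x_{i,u}=0)}{B_k+1}\le\sum_{j\ge1}\omega_k^j\,\mathbb E[\xi_{i,u}x_{i,u+j}]. \tag{16}$$
Let $g_j=\sum_k2^{-k}\omega_k^j$ for $j\ge1$. Then
$$\|g\|_2^2\le\sum_{k,l}\frac{2^{-k-l}}{1-\omega_k\omega_l}\le\sum_{k,l}2^{-|k-l|}\le3m .$$
Multiply (16) by $2^{-k}$ and sum over $k$ and over $u<U$. By the Cauchy–Schwarz inequality, orthogonality and the geometric decay of $g$, the right side becomes
$$\sum_t\mathbb E\Big[x_{i,t}\sum_{u<\min(t,U)}g_{t-u}\,\xi_{i,u}\Big]\le U\chi\|g\|_2+O(1).$$
Now average over $i$, divide by $U$ and let $U\to\infty$. Half of the users are servers in each period, so
$$\frac{m\mu}{6\sqrt C}\le\frac12\sum_k\frac{2^{-k}}{B_k+1}\le\chi\sqrt{3m}\le4\mu\sqrt m .$$
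This gives $m\le576C$, a contradiction. ∎

## V. EVALUATION RESULTS

### A. Sufficient Patience against the Error Rate

Table II evaluates (15) at the values $b=1$, $c=0.4$ and $s=0.2$ used in [1]. The entries come from the formulas and involve no simulation. The same protocol is used in every row, and its welfare loss is zero.

**TABLE II. Sufficient discount factors for the majority rule**

| $\varepsilon$ | $B$ | Threshold for $\omega$ in (15) | $\Gamma$ at the threshold | $\mu B/s$ |
|---|---|---|---|---|
| 0.05 | 0.55 | 0.844 | 17.8 | 2.475 |
| 0.15 | 0.45 | 0.924 | 15.4 | 1.575 |
| 0.25 | 0.35 | 0.974 | 11.9 | 0.875 |
| 0.35 | 0.25 | 0.9965 | 7.9 | 0.375 |

In the last two rows, $\mu B<s$. By Theorem 4(i), the optimum would be unattainable there at every discount factor if servers saw their outcomes.

### B. Implementation Issues

Besides the fixed couples, the majority rule stores one integer per user and changes at most two labels per report. The platform does not have to estimate $b$, $c$, $s$, $\varepsilon$ or $\omega$. Shirking and misreporting never produce an observation that is impossible under compliance, so deterring them involves no off-path threat.

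The guarantees do depend on the model. Users must be unable to replace their identities, and clients must not leak outcomes to servers. We consider only unilateral deviations. Truthful reporting is weakly optimal, and the cooperative equilibrium is not unique.

## VI. CONCLUSION AND FUTURE WORK

For service exchange with binary effort, symmetric errors and payoffs satisfying (1), we located the boundary of cooperation over all mechanisms without transfers, up to a universal constant. No effort is sustainable when $\Gamma<1/128$, and the exact social optimum is sustainable when $\Gamma\ge1100$. For $B\le4s$, a rule with no parameters attains the optimum as soon as $\Gamma\ge60$. Three questions remain.

First, we did not optimize the constants, and we do not determine the optimal welfare throughout the range between them.

Second, the proof of Theorem 4(iii) shows that a protocol ignorant of payoffs and patience needs a threshold for $\Gamma$ of order at least $\log(1/\mu)$. We do not know whether this order suffices.

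Third, a user who can rejoin under a new name can erase a concealed label. The corresponding threshold under such whitewashing is open, as is its form for several effort levels.

## APPENDIX

### Computation of the Constant in Lemma 1

For symmetric errors, write $\rho=e^{-x}$. Then $\tanh x=\mu$ and $\lambda=e^{-2x}$. Let $Z(x)=\sum_dd\,e^{-xd}$, summed over the parity class of $\nu$. We have
$$Z(x)=\frac1{2\sinh^2x}\ \ \text{(even class)},\qquad Z(x)=\frac{\cosh x}{2\sinh^2x}\ \ \text{(odd class)}.$$
Hence $\mathbb ED=-Z'(x)/Z(x)$ equals $2/\mu$ or $2/\mu-\mu$, respectively.

Put $w=\sinh3x/\sinh x\ge3$, so that $\cosh3x/\cosh x=w-2$. Then $\mathbb E\lambda^D=Z(3x)/Z(x)$ equals $1/w^2$ or $(w-2)/w^2$. Both are at most $1/8$.

Finally, $d\,e^{-2xd}\le1/(2ex)\le1/(2e\mu)$ for all $d$. The fraction in (3) is therefore at most
$$\frac87\Big(2+\frac1{2e}\Big)\frac1\mu<\frac5{2\mu}.$$
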